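# What Parasitic Feedback Computes in Symmetric Morphological Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Morphological neural networks form a minimum of sums where classical networks form a sum of products. Ritter and Sussner used such networks, with binary neurons firing at random, to simulate Boolean circuits, and they chose the weights so as to suppress feedback. In this paper we ask what the feedback is able to compute. We give the answer for nonuniform families of polynomial size with symmetric weights and no self-connections. Networks that must be correct under every firing order compute exactly P/poly, even with real weights. If a bounded probability of error is allowed under uniformly random firing, the answer depends on the common denominator $q$ of the weights and thresholds. For $q\le 3$, a network of $n$ neurons stabilizes in $O(n^3\log n)$ expected steps and the class remains P/poly. For every $q\ge 4$, the class is PSPACE/poly and the worst expected stabilization time is $2^{\Theta(n)}$, even if all thresholds and finite weights lie in $[0,n]$.

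## 1. Introduction

Morphological neural networks have mostly been studied as feed-forward systems and as associative memories [2, 3, 12]. The discussion of their computing capabilities by Ritter and Sussner [12, Section 3], however, concerns a recurrent model. Its binary neurons fire at random and its connections act in both directions. To simulate a circuit, they raise the weights and thresholds from each gate to the next, so that a later gate cannot disturb an earlier one. They call such a disturbance *parasitic feedback*. They also report that the morphological models they examined usually converged much faster than the classical ones.

In this paper we determine what the model computes when the feedback is put to use. For symmetric networks of polynomial size without self-connections, the results are as follows.

| Weights and thresholds | Correct under every firing order | Bounded error under random firing | Worst expected time, $n$ neurons |
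|---|---|---|---|
| integers, halves, or thirds | P/poly | P/poly | $O(n^3\log n)$ |
| multiples of $1/q$ with $q\ge4$, or reals | P/poly | PSPACE/poly | $2^{\Theta(n)}$ |

Here P/poly and PSPACE/poly are polynomial time and polynomial space with advice of polynomial length. The first is also the class computed by circuits of polynomial size.

The closest earlier results concern classical Hopfield nets [8]. Orponen showed that Hopfield nets of polynomial size compute PSPACE/poly, but only P/poly if their integer weights are polynomially bounded [9]. He also showed that no power is lost when the firing order is unconstrained [10]. For morphological nets the two restrictions exchange roles: small weights retain PSPACE/poly, while correctness under every firing order leaves only P/poly. The jump between thirds and quarters has no classical counterpart, since the weights and thresholds of a Hopfield net can be rescaled freely. We know of no earlier classification of the morphological model.

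Several ideas used below come from elsewhere. Driving a simulation by a counter inside the network is the plan of [9]. Long chains that bias the races in a randomized counter occur in lower bounds for pivoting rules [4]. Short paths to stability coexist with exponentially slow random dynamics in locally stable matching [6], and our Theorem 2 adapts two arguments of Hoefer and Wagner [7] from coalition formation. Planar Hopfield nets can likewise converge slowly although their stable states are easy to find [11]. Finally, a morphological net with all thresholds $1/2$ and all finite weights $0$ is the maximal independent set network of Gadouleau and Kutner [5], which is stable after two passes over the neurons. Our main contributions are Theorems 3 and 4, which locate the exact denominator at which fast convergence gives way to polynomial space computation.

## 2. Computational Basis for Symmetric Morphological Networks

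Throughout, a *net* consists of $n$ neurons with values $a_i\in\{0,1\}$, thresholds $\theta_i\in\mathbb R$, and weights $w_{ij}=w_{ji}\in\mathbb R\cup\{\infty\}$, where $w_{ii}=\infty$. Weights that are not mentioned are infinite. One neuron fires at each step. Following [12], neuron $i$ then computes

$$\tau_i=\bigwedge_{j=1}^n (a_j+w_{ij}) \tag{1}$$

and takes the value

$$a_i\leftarrow\begin{cases}0&\text{if }\tau_i>\theta_i\\ a_i&\text{if }\tau_i=\theta_i\\ 1&\text{if }\tau_i<\theta_i.\end{cases} \tag{2}$$

We apply this rule to all neurons, including those that receive the input. A *flip* is a firing that changes a value, and a state is *stable* if no neuron can flip. A *round* is a stretch of steps in which every neuron fires at least once. Under *random firing*, the neurons are chosen uniformly and independently.

For a positive integer $q$, a *$q$-net* is a net whose thresholds and finite weights are multiples of $1/q$. Equivalently, one may use integer weights and thresholds together with neural values $0$ and $q$.

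It is convenient to call neuron $i$ *active* when $a_i=0$. A neuron *enters* when it becomes active and *leaves* when it becomes inactive. We say that

- $j$ *blocks* $i$ if $w_{ij}\le\theta_i$, and $j$ *expels* $i$ if $w_{ij}<\theta_i$;
- $i$ is *regular* if $w_{ij}>\theta_i-1$ for all $j$, and *doomed* if $w_{ij}<\theta_i-1$ for some $j$.

Equations 1 and 2 then amount to two rules.

1. An inactive neuron enters on firing if and only if it is regular and no active neuron blocks it.
2. An active neuron leaves on firing if and only if it is doomed or some active neuron expels it.

We number the neurons so that $\theta_1\le\dots\le\theta_n$. The two relations and two sets just defined form the *table* of the net. The table has $O(n^2)$ bits and determines the dynamics, even for real weights.

A *spell* of a neuron is a maximal time interval during which it is active. A spell is *initial* if it begins at time $0$. Only regular neurons have other spells. Symmetry of the weights has the following consequence.

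**Lemma 1.** *Suppose that $j$ expels $i$. Let $I$ and $J$ be overlapping spells of $i$ and $j$ that are not both initial. Then $J$ begins with an entry of $j$ during $I$, and*

$$\theta_j<w_{ij}<\theta_i. \tag{3}$$

*Proof.* One of the two neurons entered during the spell of the other. It was not $i$, because $j$ blocks $i$. Hence $j$ entered while $i$ was active, so $i$ does not block $j$. ∎

In particular, a noninitial spell of $i$ can end only if a neuron of smaller threshold enters during it. The numbers $e_i$ of entries in any run therefore satisfy $e_i\le 1+\sum_{j<i}e_j$. Thus $e_i\le2^{i-1}$, and

$$\text{number of flips}\le n+2^{n+1}. \tag{4}$$

Under random firing an unstable state flips with probability at least $1/n$, so the net stabilizes in $2^{O(n)}$ expected steps.

To compute a Boolean function $\psi(\mathbf x)$, we prescribe as the initial value of each neuron a constant, a bit of $\mathbf x$, or the complement of a bit. We also designate an output neuron. A stable state is *correct* if the output neuron is active exactly when $\psi(\mathbf x)=1$. The net computes $\psi$ *without error* if, for every $\mathbf x$, every reachable stable state is correct. It computes $\psi$ with *bounded error* if, for every $\mathbf x$, random firing ends in a correct state with probability at least $2/3$.

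**Theorem 1.** *Consider families of nets, one for each input length, with polynomially many neurons.*

*(a) The languages computed without error are exactly P/poly. This holds for real weights, and also for $q$-nets with any fixed $q\ge1$.*

*(b) For $q\in\{1,2,3\}$, the languages computed with bounded error by $q$-nets are exactly P/poly.*

*(c) For real weights, and also for $q$-nets with any fixed $q\ge4$, the languages computed with bounded error are exactly PSPACE/poly. Thresholds and finite weights in $[0,n]$ suffice.*

The three parts are proved in the next three sections.

## 3. Computing Capabilities of Error-Free Networks

Finding a stable state of a classical Hopfield net is PLS-complete [13]. In a morphological net one can efficiently find a stable state that is reachable from any given start.

**Theorem 2.** *Let $A$ be a state of a net with $n$ neurons.*

*(i) Every state reachable from $A$ is reachable with at most $2n^2$ flips.*

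*(ii) A stable state reachable from $A$ can be computed in polynomial time from $A$ and the table.*

*Proof.* (i) Consider a finite run from $A$, and call a spell *final* if it lasts to the end. For each nonfinal spell $I$ of a neuron that is not doomed, choose as its *parent* a spell of an expelling neuron that is in progress when $I$ ends. Keep the initial spells, the final spells, and all their ancestors.

Final spells have no parents. Hence a kept spell that is neither initial nor final is reached from an initial spell through a sequence of noninitial parents. By Lemma 1, thresholds strictly decrease along that sequence. There are therefore at most $n(n-1)$ such spells, and the kept spells account for at most $2n+2n(n-1)=2n^2$ flips.

Perform just these flips, in their original order. At each moment the active set is a subset of the original one, so each entry remains possible. Each exit remains possible because the neuron is doomed or the parent has been kept. The last state is unchanged.

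(ii) Call a state *clean* if no active neuron can leave. First fire neurons that can leave until the state is clean. This takes at most $n$ flips.

Next, as long as some neuron $j$ can enter and expels an active neuron, fire $j$ and then all active neurons that it expels. The state is again clean. By Equation 3, the sum of the indices of the active neurons has decreased. After at most $n(n+1)/2$ repetitions we therefore reach a clean state $A'$ with no such $j$.

Finally, fire each inactive neuron once, in order of increasing index. The active set only grows. A neuron $j$ that enters could have entered in $A'$, so it expels no neuron active in $A'$. By Equation 3 it expels no neuron that entered earlier in this last stage. Hence the state stays clean. A neuron that fails to enter is either not regular or blocked by a neuron that remains active. The resulting state is stable. ∎

*Proof of Theorem 1(a).* With the table, the input assignment and the output neuron as advice, Theorem 2(ii) evaluates an error-free net in polynomial time.

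For the converse we use the increasing thresholds of [12]. Some care is needed, since under Equation 2 a gate whose weights are at least its threshold can never change from $0$ to $1$. By De Morgan's laws, it suffices to simulate a monotone circuit whose inputs are literals.

Represent each pair of complementary literals by two neurons of threshold $0$ joined by weight $0$. Regard a gate of depth $\delta\ge1$ as a conjunction of clauses, each a disjunction of literals or earlier gates. Give the gate a neuron $x$ of threshold $\delta$. Give each clause a neuron of threshold $\delta+1$, joined by weight $\delta$ to $x$ and to the members of the clause. Initially, exactly the true literals and the clause neurons are active.

The literals never flip. A clause neuron never enters, and it can leave exactly when its gate or one of its members is active. A gate never leaves, and it can enter exactly when all its clause neurons have left. By induction on depth, only true gates ever enter, and all true gates are active in every reachable stable state. This net is a $1$-net, hence a $q$-net for every $q$. ∎

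## 4. Networks with Denominator at Most Three

By Lemma 1, an entering neuron can displace only neurons of larger threshold. A signal may nevertheless travel toward smaller thresholds, because the displaced neuron may have been blocking a third one. We call $(j,p,x)$ a *feedback triple* if $p$ is regular and

$$w_{px}\le\theta_x<\theta_j<w_{jp}<\theta_p. \tag{5}$$

**Example 1.** Let $\theta_x=0$, $\theta_j=\frac14$, $\theta_p=\frac34$, $w_{px}=0$ and $w_{jp}=\frac12$. If only $p$ is active, there is just one possible sequence of flips: $j$ enters, $p$ leaves, and $x$ enters. A signal has passed from threshold $\frac14$ to threshold $0$.

The denominator in this example is the least possible. Regularity gives $w_{px}>\theta_p-1$, so $\theta_x$, $\theta_j$ and $w_{jp}$ are three distinct points of the open interval $(\theta_p-1,\theta_p)$. In a $q$-net that interval contains only $q-1$ multiples of $1/q$. Thus a $q$-net with $q\le3$ has no feedback triple.

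**Theorem 3.** *A net without feedback triples is stable after $(n+1)(2n+3)$ rounds, for every initial state and firing order. In particular, a $q$-net with $q\le3$ stabilizes in $O(n^3\log n)$ expected steps under random firing.*

*Proof.* At most $n$ rounds contain the end of an initial spell. Hence there is a block $Z$ of $2n+2$ consecutive rounds in which no initial spell ends. We show that the net is stable at the end of $Z$.

Let $\theta$ be a threshold, and let $\rho_1,\rho_2$ be consecutive rounds of $Z$. Suppose that no neuron of threshold less than $\theta$ enters from the beginning of $\rho_1$ to the end of $Z$, and that no neuron of threshold $\theta$ enters during $\rho_1$ or $\rho_2$. We claim that no neuron of threshold $\theta$ enters later in $Z$.

Otherwise let $x$ be the first to do so, at time $t$. Then $x$ is regular. Consider a firing of $x$ in $\rho_2$. If $x$ is active just before it, put $p=x$. If not, let $p$ be an active neuron that blocks $x$ at that moment. In both cases the current spell $I$ of $p$ ends before $t$. Since it ends within $Z$, it is not initial. Thus $p$ is regular and is expelled by some neuron $j$. By Lemma 1, the relevant spell $J$ of $j$ begins during $I$, and $\theta_j<w_{jp}<\theta_p$.

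We have $\theta_j\le\theta$. This is immediate if $p=x$, and otherwise it holds because $(j,p,x)$ is not a feedback triple. No neuron of threshold at most $\theta$ enters from the beginning of $\rho_1$ until time $t$, so $J$ began before $\rho_1$. Hence both $I$ and $J$ last throughout $\rho_1$. But then $p$ would have left when it fired in $\rho_1$. This contradiction proves the claim.

Let $n_1,n_2,\dots$ be the multiplicities of the distinct thresholds, in increasing order. Suppose inductively that no neuron below the $l$th threshold enters in $Z$ after its first $2(n_1+\dots+n_{l-1})$ rounds. From then on, by Lemma 1, each neuron of the $l$th threshold enters at most once in $Z$. Consider the next $n_l$ pairs of rounds. Either every pair contains such an entry, which exhausts them, or the claim applies to one of the pairs. This completes the induction.

Consequently no neuron enters during the last two rounds of $Z$. Since the active set only shrinks, the state is clean after the first of them. The second then contains no flip, so the state is stable. Under random firing the expected length of a round is at most $n(1+\ln n)$. ∎

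*Proof of Theorem 1(b).* The nets of Section 3 compute all of P/poly. Conversely, by Theorem 3 and Markov's inequality, a $q$-net with $q\le3$ is stable after $O(n^3\log n)$ steps with probability at least $0.95$. A probabilistic machine with the table as advice therefore evaluates it in polynomial time with bounded error. By Adleman's argument [1], the error can be made exponentially small and the random bits then fixed as advice. ∎

## 5. Networks with Denominator at Least Four

It remains to see what can be built from Example 1. The next theorem shows that it suffices for iterating a map exponentially often.

**Theorem 4.** *Fix $q\ge4$ and $\kappa\ge1$. Let $m,k\ge1$, and let $\Phi:\{0,1\}^m\to\{0,1\}^m$ be a map each of whose output bits depends on at most $\kappa$ input bits. There is a $q$-net with $n=\Theta(m+k)$ neurons, and with thresholds and finite weights in $[0,n]$, that has the following property. For every input $\mathbf x$, under random firing and with probability at least $1-2^{-(m+k)}$, the net makes at least $2^k$ flips and stabilizes with $m$ designated neurons displaying the iterate $\Phi^{2^k-1}(\mathbf x)$.*

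The proof of Theorem 2 shows the obstacle. An entry that expels nobody can be omitted without affecting the other flips, so the net has no direct way to confirm that a used component has been restored. Our net instead waits long enough for the restoration to be very likely.

### Components

Each neuron receives an integer *level* $\ell\ge0$ and the threshold $\ell/q$. We use two kinds of connection.

- An *arrow* $y\to x$ requires $\ell(y)\le\ell(x)-2$ and has weight $(\ell(x)-1)/q$. Then $y$ expels $x$, while $x$ does not block $y$.
- A *guard* of $x$ is a neuron $p$ of level $\ell(x)+3$, joined to its *owner* $x$ by weight $\ell(x)/q$. Then $x$ expels $p$, while $p$ blocks $x$ without expelling it.

Since $\theta_i-w_{ij}\le3/q<1$, every neuron is regular. This is the only use of the hypothesis $q\ge4$.

Neurons other than guards are called *principal*. Each guard has one owner, which is principal, and no arrow starts at a guard. If $y\to x$, we call $y$ a *trigger* of $x$ when $x$ is a guard, and a *resetter* of $x$ when $x$ is principal. Thus a guard is active after firing exactly when its owner and all its triggers are inactive. A principal neuron can enter exactly when all its guards and resetters are inactive, and can leave exactly when a resetter is active.

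A *chain* of length $L$ and level $\ell$ is a sequence of principal neurons of levels $\ell+L-1,\dots,\ell+1,\ell$. The last one is its *head*. Each member after the first has one guard, whose only trigger is the preceding member, as in Example 1. The first member has one guard for each *input* of the chain, with that input as its only trigger. A resetter of the chain resets every member. Inputs must have level at most $\ell+L$, and resetters level at most $\ell-2$. We write chains in capitals and their heads in lower case.

### The network

The *clock* is specified by the following table, in which all level requirements are met. The neuron $r_0$ has no resetters.

| Part | Range | Level | Length | Inputs | Resetters |
|---|---|---|---|---|---|
| $r_i$ | $0\le i\le k$ | $8i$ | $1$ | none | $s_{i-1},u_{i-1}$ |
| $s_i$ | $0\le i\le k$ | $8i+2$ | $1$ | none | $r_i$ |
| $U_i$ | $0\le i<k$ | $8i+6$ | $8$ | $f_{i+1}$ | $s_i,v_i$ |
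| $V_i$ | $0\le i<k$ | $8i+4$ | $8$ | $g_{i+1},u_i$ | $s_i$ |
| $F_i$ | $0\le i<k$ | $8i+4$ | $8$ | $f_{i+1},v_i$ | $s_i$ |
| $G_i$ | $0\le i<k$ | $8i+4$ | $8$ | $g_{i+1}$ | $r_i$ |
| $F_k$ | | $8k+4$ | $4d+1$ | none | $s_k$ |
| $G_k$ | | $8k+4$ | $4d+1$ | none | $r_k$ |

We call $F_k$ and $G_k$ the *delay chains*. The integer $d$ is chosen later.

Write $u,v,s$ for $u_{k-1},v_{k-1},s_{k-1}$. The remaining principal neurons have level $8k$. One of them, $z$, has resetters $u,v,s$ and no guards. The others form two *registers*

$$P=\{P_{j,b}\},\qquad Q=\{Q_{j,b}\}\qquad(1\le j\le m,\ b\in\{0,1\}).$$

The register $P$ is reset by $u$, and $Q$ is reset by $s$. A string $\mathbf y$ is represented by $P[\mathbf y]=\{P_{j,y_j}:1\le j\le m\}$, and similarly by $Q[\mathbf y]$.

Write each condition $\Phi_j(\mathbf y)=b$ as a conjunction of between $1$ and $2^\kappa$ clauses in the literals "$y_l=a$". For each clause, give $P_{j,b}$ a guard whose triggers are the corresponding neurons $Q_{l,a}$. Give it one further guard, with trigger $v$. The guards of $Q_{j,b}$ are defined in the same way, with $P$ in place of $Q$ and $z$ in place of $v$.

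The net has $n=\Theta(m+k+d)$ neurons, and no level exceeds $n$.

### The intended run

The clock is described by words of length $k$, with positions $0,\dots,k-1$. Start from $\gamma^0=0\cdots0$ and apply the moves

$$\alpha\,0\,2\cdots2\ \longrightarrow\ \alpha\,1\,3\cdots3\ \longrightarrow\ \alpha\,2\,0\cdots0, \tag{6}$$

where $\alpha$ is a word over $\{0,2\}$ and the trailing block may be empty. This is binary counting with the digits $0$ and $2$. It produces words $\gamma^0,\dots,\gamma^T$, where $T=2^{k+1}-2$ and $\gamma^T=2\cdots2$. For $k=2$ they are $00,01,02,13,20,21,22$.

The last digit of $\gamma^t$ is $t\bmod4$. We call $\gamma^t$ *even* or *odd* according to $t$. The *pivot* of an odd word is the position of its $1$. The pivot of an even word is the position of its last $0$, or $-1$ for $\gamma^T$.

The set $K_t$ of neurons representing $\gamma^t$ contains, for each position $j$,

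$$\{r_j\},\quad \{r_j\}\cup U_j,\quad \{r_j\}\cup V_j,\quad\text{or}\quad\{s_j\}, \tag{7}$$

according as the digit is $0$, $1$, $2$ or $3$. It also contains $r_k$ if $t$ is even and $s_k$ if $t$ is odd.

For $t<T$, the *path* of a word $\gamma^t$ with pivot $i$ is the concatenation

$$F_k,F_{k-1},\dots,F_{i+1},U_i\quad(t\text{ even}),\qquad G_k,G_{k-1},\dots,G_{i+1},V_i\quad(t\text{ odd}). \tag{8}$$

Let $h_t$ be its last neuron and $\Pi_t$ the set of its other neurons. The path of $\gamma^T$ is $F_k,\dots,F_0$. In that case $\Pi_T$ is the whole path and there is no $h_T$.

For the data, put $\mathbf x^t=\Phi^{\lfloor t/2\rfloor}(\mathbf x)$ and

$$B_t=\begin{cases}\{z\}\cup P[\mathbf x^{t-1}]\cup Q[\mathbf x^t]&t\equiv0\pmod 4\\ Q[\mathbf x^t]&t\equiv1\pmod 4\\ Q[\mathbf x^{t-1}]\cup P[\mathbf x^t]&t\equiv2\pmod 4\\ P[\mathbf x^t]&t\equiv3\pmod 4,\end{cases} \tag{9}$$

with the $P$ term omitted for $t=0$. Finally, let $\sigma_t=K_t\cup\Pi_t\cup B_t$. Two facts can be read off from these definitions.

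**(A)** No member of $\sigma_t$ resets a member of $\sigma_t\cup\{h_t\}$.

**(B)** For $t\ge1$ we have $h_{t-1}\in\sigma_t$, and the path of $\gamma^t$ is disjoint from $\sigma_{t-1}\cup\{h_{t-1}\}$.

We divide a run into *ticks*. Tick $1$ begins at time $0$. For $t<T$, tick $t$ lasts until just before the next entry of $h_t$, and tick $t+1$ begins just after that entry. Tick $T$ does not end. We say that tick $t$ *starts correctly* if, at its beginning,

- the active principal neurons are exactly those of $\sigma_{t-1}\cup\{h_{t-1}\}$, and
- every guard whose owner and triggers are all inactive is active.

In the initial state, let the active principal neurons be $\sigma_0\cup\{h_0\}$, and give every guard the value opposite to that of its owner. Each initial value is then a constant or a literal of $\mathbf x$, and tick $1$ starts correctly.

### Verification

In the next two lemmas we fix $t\in\{1,\dots,T\}$ and write $\sigma=\sigma_{t-1}$, $\sigma'=\sigma_t$ and $\Sigma=\sigma\cup\sigma'$. Of the two words $\gamma^{t-1}$ and $\gamma^t$, let the odd one have pivot $i$ and the even one pivot $e$. Then $h_{t-1}=u_i$ for odd $t$, and $h_{t-1}=v_i$ for even $t$.

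**Lemma 2.** *Suppose that tick $t$ starts correctly. Then during the tick, under any firing order, no principal neuron outside $\sigma'$ enters and no member of $\sigma'$ leaves.*

*Proof.* We first show that every principal neuron $x\notin\Sigma\cup\{h_t\}$ satisfies one of the following conditions.

- (C1) It has a resetter in $\sigma\cap\sigma'$.
- (C2) It has a guard with no trigger in $\Sigma$.
- (C3) It has a resetter $y\in\sigma$, all of whose resetters also reset $x$.

Every $r_j$ lies in $\Sigma$. If $s_j\notin\Sigma$, then $r_j$ gives (C1). If $z\notin\Sigma$, the last digit moves from $1$ to $2$ or from $2$ to $3$, and (C3) holds with $y=u$ or $y=v$, respectively.

The chains that meet $\Sigma$ are $G_j$ for $j>i$, $F_j$ for $j>e$, the chains $U_i$, $V_i$ and (if $e\ge0$) $U_e$, and those $V_j$ for which the even word has digit $2$ at $j$. All of them lie in $\Sigma\cup\{h_t\}$. Moreover, $u_j\in\Sigma$ only for $j=i$, and $v_j\in\Sigma$ only if the even word has digit $2$ at $j$. In every other chain, the members after the first satisfy (C2). The first members are covered as follows.

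- For $G_j$ with $j\le i$, the resetter $r_j$ gives (C1).
- For $V_j$ with $j\ne i$, the input $u_j$ gives (C2).
- For $F_j$ and $U_j$ with $j<e$, the input $f_{j+1}$ gives (C2).
- For $F_e$, the input $v_e$ gives (C2).
- For $U_j$ with $j>e$ and $j\ne i$, the even word has digit $2$ at $j$. By Equation 6 so does $\gamma^{t-1}$, and $y=v_j$ gives (C3).

For the registers, let $t'$ be the even one of $t-1$ and $t$, so that $B_{t-1}\cup B_t=B_{t'}$. Suppose that $t'\equiv0\pmod4$. Then $v\notin\Sigma$, so all of $P$ satisfies (C2). A neuron $Q_{j,b}\notin\Sigma$ has a clause with no trigger in $\Sigma$, because either $t'=0$ and $P\cap\Sigma$ is empty, or $\Phi_j(\mathbf x^{t'-1})\ne b$. The case $t'\equiv2$ is the same, with the registers exchanged and $z$ in place of $v$.

Now consider the first flip that violates the lemma. Until then only principal neurons of $\Sigma$ have been active, and members of $\sigma'$ have stayed active once they were active.

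Suppose that the flip is the exit of some $x\in\sigma'$, caused by a resetter $y$. By (A), $y\notin\sigma'$. Hence $y\in\sigma$, and $y$ has been active since the tick began. So $x$ cannot have entered during the tick, which gives $x\in\sigma\cup\{h_{t-1}\}$ and contradicts (A).

Suppose instead that the flip is the entry of some $x\notin\sigma'$. Note that if a member of $\sigma$ has left, the resetter responsible lies outside $\sigma$ by (A). That resetter therefore lies in $\sigma'$ and is still active. This rules out $x\in\sigma$, and it shows that $x$ is blocked in case (C3). In case (C1) the resetter is still active. In case (C2) the guard was active at the start and has had no reason to leave. Finally, $x\ne h_t$ by the definition of a tick. No case remains. ∎

**Lemma 3.** *Suppose that tick $t$ starts correctly. Under random firing, the following holds with probability at least $1-4n2^{-d}$. If $t<T$, then tick $t$ ends and tick $t+1$ starts correctly. If $t=T$, then the net stabilizes with $\sigma_T$ as its set of active principal neurons.*

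*Proof.* We use Lemma 2 throughout. The path and the delay chain meant below are those of $\gamma^t$.

STEP 1. *The neurons of the path can enter only in order.* By (B), they are all inactive at the start. Each one after the first has a guard whose only trigger is its predecessor. That guard is active at the start and stays active until the predecessor enters.

STEP 2. *When the first neuron of the delay chain enters, all $r_j$ and $s_j$, except possibly $s_k$, have the values prescribed by $\sigma'$.* Only those with $j>i$ have to change.

For odd $t$, the chain $G_k$ can start only after $r_k$ has left. For $j>i+1$, the neuron $r_j$ can leave only after $s_{j-1}$ has entered, because $u_{j-1}\notin\Sigma$. In turn, $s_{j-1}$ can enter only after $r_{j-1}$ has left.

For even $t$, the chain $F_k$ can start only after $s_k$ has left. For $j>i$, the neuron $s_j$ can leave only after $r_j$ has entered. For $j>i+1$, that entry requires $s_{j-1}$ to have left.

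STEP 3. *Four further rounds within the tick complete everything except the path.*

In the first round, $s_k$ and $z$ become active if they belong to $\sigma'$, since their resetters are then inactive.

In the second round, all remaining members of $\sigma\setminus\sigma'$ leave, since each has an active resetter. For odd $t$ they belong to the chains $F_j$ and $V_j$ with $j>i$, which are reset by $s_j$, or to the data. In the data, $z$ and $P$ are reset by $u=h_{t-1}$ if $t\equiv1$, and $Q$ is reset by $s$ if $t\equiv3$. For even $t$ they belong to the chains $G_j$ with $j>i$, which are reset by $r_j$, or to $U_i$, which is reset by $v_i=h_{t-1}$. From now on, all active principal neurons lie in $\sigma'$.

In the third round, every guard whose owner and triggers lie outside $\sigma'$ becomes active, and it stays active for the rest of the tick. Every guard of a register neuron in $\sigma'\setminus\sigma$ has an active trigger in $\sigma'$, by Equation 9, so it becomes inactive and stays so.

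In the fourth round those register neurons enter. All of $\sigma'\setminus\Pi_t$ is now active.

STEP 4. *The net does not stall.* Almost surely every neuron fires infinitely often. Suppose that the tick never ends. By Equation 4 the net reaches a stable state, in which $h_{t-1}$ is active.

For odd $t$, stability forces successively that $r_{i+1}$ is inactive, that $s_{i+1}$ is active, and so on, until $r_k$ is inactive. For even $t$, it forces $u_i$ to be inactive. Since $s_i$ and the $u_j$ with $j>i$ lie outside $\Sigma$, it follows that $r_{i+1}$ is active, that $s_{i+1}$ is inactive, and so on, until $s_k$ is inactive. In either case the first neuron of the delay chain must have entered, so Step 3 applies.

By (A), no neuron of the path now has an active resetter. Apart from predecessors on the path, the triggers of its guards are the $v_j$ with $j>e$ for even $t$, and $u_i$ for odd $t$. These lie in $K_t$ and are active. By induction along the path, stability forces the whole path to be active. For $t<T$ this includes $h_t$, a contradiction. For $t=T$ it proves the assertion of the lemma.

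STEP 5. *The delay is long enough.* Let $t<T$. Divide the time from the first to the last entry of the delay chain into four periods, each ending with the $d$th further entry. Fix a neuron $y$. After an entry in the chain, and given the past, the next member fires strictly before $y$ with probability at most $1/2$. Hence $y$ fails to fire in a given period with probability at most $2^{-d}$.

With probability at least $1-4n2^{-d}$, all four periods are therefore rounds. In that event Step 3 is complete before $h_t$ enters, and by Step 1 all of $\Pi_t$ is active by then as well. So tick $t+1$ starts correctly. ∎

*Proof of Theorem 4.* By Lemma 3, the probability that some tick fails is at most

$$4nT\,2^{-d}\le 2^{k+3}\,n\,2^{-d}. \tag{10}$$

Take $d=\lambda(m+k)$. Since $n=\Theta(m+k+d)$, the bound is at most $2^{-(m+k)}$ for a sufficiently large integer $\lambda$ depending only on $\kappa$. If no tick fails, each of the $T\ge2^k$ ticks contains a flip. As $T\equiv2\pmod4$, the register $P$ ends as $P[\Phi^{2^k-1}(\mathbf x)]$. We designate the neurons $P_{j,1}$. ∎

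*Proof of Theorem 1(c).* Consider a Turing machine with polynomial space and advice. Encode its configurations by $m$ bits, using a constant number per tape cell for the symbol and, if the head is present, the state. The encoding can be chosen so that the initial bits are constants or input bits, and the answer appears in a fixed position. Let $\Phi$ be the successor map, with halting configurations left fixed. Each bit of $\Phi$ depends on a bounded number of bits, and the machine halts within $2^m-1$ steps. Theorem 4 with $k=m$ gives the required net.

Conversely, let $M$ be the $2^n\times2^n$ transition matrix of a net under random firing. Its entries can be computed from the table. By Equation 4 and Markov's inequality, there is a $\nu=O(n)$ such that the net is stable after $2^\nu$ steps with probability at least $0.95$.

Compute entries of $M^{2^\nu}$ by recursive squaring, rounding down to $\beta$ binary digits at every stage. If $\varepsilon_j$ is the largest deficit of a row sum after $j$ squarings, then $\varepsilon_0\le2^{n-\beta}$ and $\varepsilon_{j+1}\le2\varepsilon_j+2^{n-\beta}$. Some $\beta=O(n)$ thus gives $\varepsilon_\nu\le0.05$. The recursion has depth $\nu$ and uses polynomial space. Comparing the computed probability of an active output with $1/2$ decides the language. ∎

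Taking $m=1$ in Theorem 4, adding isolated neurons if necessary, and using Equation 4, we also obtain the following.

**Corollary 1.** *For each fixed $q\ge4$, the largest expected stabilization time of a $q$-net with $n$ neurons, over all nets and initial states, is $2^{\Theta(n)}$. The same holds for real weights, and it remains true when thresholds and finite weights are restricted to $[0,n]$.*

By Theorem 2(i), the very state that the net of Theorem 4 reaches after exponentially many flips is also reachable in $2n^2$ flips. Random firing almost never takes such a route.

We close with two remarks on the model. First, the substitution $a\mapsto1-a$, $w\mapsto-w$, $\theta\mapsto1-\theta$ carries all of the results over to networks that form a maximum of sums.

Second, the power of feedback does not depend on the treatment of ties in Equation 2. For $q\ge5$, lower the weight between each guard and its owner by $1/q$. All neurons remain regular, and $\tau_i=\theta_i$ never occurs. A guard now expels its owner, but the two start with opposite values and block each other, so they are never active together. The runs are unchanged, and Theorem 4 holds for $q\ge5$ under any rule for ties.
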